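# Tracing curves by parallel proximal iterations with variable weights, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved weak convergence of a Mann-type process which averages several resolvents with variable weights bounded below by some $j>0$. We study the dependence on $j$ for convex functions with a common minimizer, with constant relaxation and step size. With three suitably chosen functions, the iterates can follow arbitrarily closely any finite-dimensional piecewise $C^1$ arc whose distance to the origin falls by more than $64j$ per unit length. With two functions, a constant times $j^{2/3}$ suffices. We apply this to the worst-case number of $\varepsilon$-jumps of a coordinate of the iterates, for small $j,\varepsilon$, initial distance at most one, and unrestricted dimension. Its exact order is $j^{-1}\varepsilon^{-2}$ for three or more functions, $j^{-1/2}\varepsilon^{-2}$ for projections onto three or more convex sets, and $\varepsilon^{-2}$ for two sets. For two functions the order lies between $j^{-2/3}\varepsilon^{-2}$ and $j^{-1}\varepsilon^{-2}$.

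**AMS Subject Classification:** 47H05; 47H09; 47J25; 90C25.

**Keywords:** proximal mapping, convex feasibility problem, variable weights, weak convergence, lower bound

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and $f_1,\dots,f_K$ are proper, convex, lower semicontinuous functions on $H$. Their set $\mathcal F$ of common minimizers is nonempty, and we normalize $\min f_m=0$. We write $\operatorname{prox}_f=(I+\partial f)^{-1}$. For the indicator function $I_C$ of a closed convex set, this is the projection $P_C$. Consider the process

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_{m=1}^K\gamma_{n,m}\operatorname{prox}_{r_{n,m}f_m}(x_n),\qquad \sum_{m=1}^K\gamma_{n,m}=1. \tag{1.1}$$

In 2012, Zhang [1, Theorems 2.2 and 3.1] obtained a result which contains the following.

**Theorem 1.1.** *Suppose that $\alpha_n$ and $\gamma_{n,m}$ stay in a compact subinterval of $(0,1)$, and $r_{n,m}$ in a compact subinterval of $(0,\infty)$. Then $\{x_n\}$ converges weakly to $\lim_nP_{\mathcal F}x_n$.*

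Examples of Güler [2] and of Bauschke, Matoušková and Reich [3] show that norm convergence can fail. One can still ask for a uniform version of the weak convergence, by counting fluctuations as in ergodic theory; see Avigad and Rute [4]. Given a unit vector $v$, we say that $\{x_n\}$ makes $N$ *$\varepsilon$-jumps* in the direction $v$ if there are $n_0<\dots<n_N$ with

$$|\langle x_{n_i}-x_{n_{i-1}},v\rangle|\ge\varepsilon,\qquad 1\le i\le N.$$

For constant parameters, (1.1) is gradient descent on a sum of Moreau envelopes. Gupta, Balakrishnan and Ramdas [5] and Böhm and Daniilidis [6] showed that such orbits are *self-contracted*: they never move away from one of their later points. Their length is therefore bounded in terms of their diameter and the dimension [7]. Kohlenbach, Leuştean and Nicolae [8] gave quantitative convergence results for general Fejér monotone sequences under compactness assumptions. For products of orthogonal projections in unrestricted order, three subspaces can cause divergence in norm, whereas two cannot [9, 10]. None of these results determines the effect of the restriction on the weights in Theorem 1.1.

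To isolate that effect, fix $\alpha\in(0,1)$ and call (1.1) a *$j$-process* if

$$\alpha_n=\alpha,\qquad r_{n,m}=1,\qquad \gamma_{n,m}\ge j\quad\text{for all }n,m.$$

Let $\mathcal N_K(j,\varepsilon)$ be the supremum of the number of $\varepsilon$-jumps over all $H$, all $v$, and all $j$-processes with $K$ functions and $d(x_0,\mathcal F)\le1$. Let $\mathcal N_K^P(j,\varepsilon)$ be the same supremum for indicator functions. For $0<j\le1/(2K)$ and $0<\varepsilon\le1/100$, we obtain the following orders, up to absolute constants.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| $\mathcal N_K^P$ | $\varepsilon^{-2}$ | $j^{-1/2}\varepsilon^{-2}$ |
| $\mathcal N_K$ | between $j^{-2/3}\varepsilon^{-2}$ and $j^{-1}\varepsilon^{-2}$ | $j^{-1}\varepsilon^{-2}$ |

The lower bounds are the main contribution. By oscillating on widely separated time scales, two or three weights can switch arbitrarily many constraints on and off. The construction alternates averaging with minimization over fast variables, in analogy with sequential lamination in the theory of composites [11].

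Four lemmas will be used. The first two are standard in substance.

**Lemma 1.2.** *Let $f\ge0$ be proper, convex and lower semicontinuous. Put $u=\operatorname{prox}_fx$ and $e_f(x)=\min_w\{2f(w)+\|x-w\|^2\}$. For every $z$, the quantity $\|u-z\|^2-\|x-z\|^2$ is at most*

(a) $2f(z)-e_f(x)$;

(b) $e_f(z)$;

(c) $2d(x,C)\,d(z,C)$, *if $f=I_C$.*

*Proof.* Part (a) is the strong convexity inequality at the minimizer $u$. Applying it at $w=\operatorname{prox}_fz$ gives

$$\|u-z\|^2-\|x-z\|^2\le2f(w)-\|x-u\|^2+2\langle x-u,z-w\rangle,$$

which implies (b) and (c). □

The letters $X,Y$ denote finite-dimensional Euclidean spaces, and $X$ is identified with $X\times\{0\}\subset X\times Y$. Let $\Gamma(X)$ be the class of finite convex functions $Q\ge0$ on $X$ with $Q(0)=0$. The flow $S_Q(\tau)$ of $x'\in-\partial Q(x)$ is nonexpansive and fixes $0$. Its trajectories satisfy [12]

$$\frac d{d\tau}\|x-z\|^2\le2\big(Q(z)-Q(x)\big)\ \text{ a.e.},\qquad \int_0^\infty\|x'\|^2\,d\tau\le Q(x(0)). \tag{1.2}$$

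The next lemma is a version of the approximation theorems of Brezis and Pazy [13].

**Lemma 1.3.** *Let $Q\in\Gamma(X)$, $\xi\in X$ and $T>0$.*

(a) *Let $Q=\sum\lambda_iQ_i$ with $\lambda_i\ge0$ and $Q_i\in\Gamma(X)$. Let $R_h$ be the composition of the maps $S_{Q_i}(\lambda_ih)$ or, if $\sum\lambda_i\le1$, the map $I+\sum\lambda_i(\operatorname{prox}_{hQ_i}-I)$. Then $\max_{kh\le T}\|R_h^k\xi-S_Q(kh)\xi\|\to0$ as $h\to0$.*

(b) *Let $Q_\eta\in\Gamma(X\times Y)$ satisfy $Q_\eta(\zeta,y)\ge c_\eta Q(\zeta)$, where $c_\eta\to1$ as $\eta\to0$. Suppose that every $\zeta\in X$ is a limit of points $\zeta_\eta\in X\times Y$ with $Q_\eta(\zeta_\eta)\le Q(\zeta)$. Then $S_{Q_\eta}(\tau)\xi\to S_Q(\tau)\xi$ uniformly on $[0,T]$.*

*Proof.* Put $z_k=S_Q(kh)\xi$, and in (b) extend $Q$ by $Q(\zeta,y)=Q(\zeta)$. Suppose that bounded points $x_k$ satisfy $\|x_{k+1}-x_k\|=O(h^{1/2})$ and

$$\|x_{k+1}-z_k\|^2-\|x_k-z_k\|^2\le2h\big(Q(z_k)-Q(x_k)\big)+O(h^{3/2}). \tag{1.3}$$

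Since $Q$ is Lipschitz on bounded sets, $\|z_{k+1}-z_k\|=O(h)$, and (1.2) gives (1.3) with $x$ and $z$ interchanged. Add the two inequalities and use $\langle x_{k+1}-x_k,z_{k+1}-z_k\rangle=O(h^{3/2})$. This shows that $\|x_k-z_k\|^2$ grows by at most $O(h^{3/2})$ per step, and so by at most $O(h^{1/2})$ up to time $T$.

In (a), take $x_k=R_h^k\xi$. All substeps have length $O(h)$, so (1.3) follows from (1.2) or from Lemma 1.2(a).

In (b), take $x_k=S_{Q_\eta}(kh)\xi_\eta$. By (1.2) these trajectories are $\frac12$-Hölder, uniformly in $\eta$. For fixed $h$ and small $\eta$, we get (1.3) by using $(z_k)_\eta$ as the test point in (1.2). Let $\eta\to0$ and then $h\to0$. Nonexpansiveness allows us to replace $\xi_\eta$ by $\xi$. □

**Lemma 1.4.** *Let $\{y_0,\dots,y_N\}\subset H$ have diameter at most $D$. Suppose that*

$$\|y_{i+1}-y_k\|^2\le\|y_i-y_k\|^2+e_i\qquad(i<k),$$

*where $e_i\ge0$ and $\sum e_i\le E$. Then $\sum_i|\langle y_{i+1}-y_i,v\rangle|\le\sqrt{2N(D^2+2E)}$ for every unit vector $v$.*

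*Proof.* Put $\Delta_i=y_{i+1}-y_i$ and $q_i(k)=\|y_{i+1}-y_k\|^2-\|y_i-y_k\|^2$. Since $\sum_{i<k}q_i(k)\ge-D^2$, we have $\sum_{i<k}|q_i(k)|\le D^2+2E$. Moreover,

$$2\langle\Delta_i,\Delta_k\rangle=q_i(k)-q_i(k+1),\qquad\|\Delta_k\|^2=-q_k(k+1).$$

Hence, for every choice of signs,

$$\Big\|\sum\pm\Delta_i\Big\|^2\le\sum_{k=0}^{N-1}\Big(\sum_{i<k}|q_i(k)|+\sum_{i\le k}|q_i(k+1)|\Big)\le2N(D^2+2E).\qquad\square$$

**Lemma 1.5.** *Let $\{x_0,\dots,x_T\}\subset H$ have diameter at most $D$, let $L>0$, and let $w_0,\dots,w_T$ be integer powers of $2$. Suppose that, for $n<T$,*

$$\|x_{n+1}-x_k\|^2\le\|x_n-x_k\|^2+Lw_nw_k\quad\text{whenever }w_k\le w_n.$$

*Put $E=2L\sum w_n^2$. Then, for $n_0<\dots<n_N\le T$ and $\|v\|=1$,*

$$\sum_{i=1}^N|\langle x_{n_i}-x_{n_{i-1}},v\rangle|\le\sqrt N\big(3\sqrt E+\sqrt{2D^2+12E}\big).$$

*Proof.* Let the block $B(a)$ be the longest interval of indices starting at $a$ in which $w_n>w_a$ for all $n\ne a$. Any two blocks are nested or disjoint, so they form a tree once we add a formal root $\{0,\dots,T\}$. The children of $B(a)$ partition $B(a)\setminus\{a\}$, and those of the root partition all indices. Siblings $B(c),B(c')$ with $c<c'$ satisfy $w_{c'}\le w_c$.

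Put $E_a=Lw_a\sum_{n\in B(a)}w_n$. The hypothesis gives $\|x_n-x_a\|^2\le E_a$ for $n\in B(a)$. The blocks containing a given $n$ have distinct values $w_a\le w_n$, whose sum is at most $2w_n$. Therefore $\sum_aE_a\le E$.

Consider a pair $(s,t)=(n_{i-1},n_i)$. If $t\in B(s)$, then $\|x_t-x_s\|\le\sqrt{E_s}$. Otherwise $s\in B(c)$ and $t\in B(c')$ for two siblings, and

$$x_t-x_s=(x_t-x_{c'})+(x_{c'}-x_c)+(x_c-x_s).$$

The first and last terms have norms at most $\sqrt{E_{c'}}$ and $\sqrt{E_c}$. An index plays each of the roles $s,c,c'$ at most once. By the Cauchy–Schwarz inequality, all terms except the differences $x_{c'}-x_c$ contribute at most $3\sqrt{NE}$.

Now fix a vertex $a$, and let $B(c_0),\dots,B(c_{N_a})$, in increasing order, be those of its children which meet $\{n_i\}$. The remaining differences at this vertex are the $x_{c_{i+1}}-x_{c_i}$. Lemma 1.4 applies to these points, with $e_i$ the sum of $E_c$ over the children $B(c)$ with $c_i\le c<c_{i+1}$. Indeed, $w_{c_k}\le w_c\le w_n$ for such $c$, for $n\in B(c)$ and for $k>i$. The squared diameter is at most $4E_a$, or $D^2$ at the root. Since $\sum N_a\le N$, the sum over all vertices is at most $\sqrt{2N(D^2+4E+2E)}$. □

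## 2 Main results

Let $\xi:[0,T]\to X$ be a curve. A class of processes *traces* $\xi$ if, for every $\eta>0$, it contains a process on a finite-dimensional space $H\supset X$ with $0\in\mathcal F$, $x_0=\xi(0)$ and

$$\|x_{n(\tau)}-\xi(\tau)\|\le\eta\qquad(0\le\tau\le T),$$

where $n(\cdot)$ is a nondecreasing map onto an initial segment of the indices. The space, the functions and the weights may depend on $\xi$ and $\eta$.

**Theorem 2.1.** *There is an absolute constant $c_0$ with the following property. Let $0<j\le1/K$, and let either $K=3$ and $\delta=64j$, or $K=2$ and $\delta=c_0j^{2/3}$. Let $\nu$ be any norm on $X$, with dual norm $\nu_*$. Then the $j$-processes with $K$ functions trace every piecewise $C^1$ curve $\xi:[0,T]\to X$ whose one-sided derivatives satisfy*

$$-\langle\xi',\xi\rangle>\delta\,\nu(\xi)\,\nu_*(\xi'). \tag{2.1}$$

For the Euclidean norm, (2.1) says that $\|\xi\|$ falls by more than $\delta$ per unit length.

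We reduce the proof to operations on matrices. For later use, we work in two settings at once.

(S) The processes are the $j$-processes with $K$ functions. The *admissible* functions are the finite nonnegative sublinear functions, and $c\wedge c'=\min\{c,c'\}$.

(Q) The processes are the $j$-processes of projections onto three linear subspaces. The admissible functions are the positive semidefinite quadratic forms, and $c\wedge c'=cc'/(c+c')$ is the parallel sum [14].

In both settings, for $c,c'>0$ and admissible $\varphi$,

$$\min_y\{c\varphi(\xi-y)+c'\varphi(y)\}=(c\wedge c')\varphi(\xi),\qquad\tfrac12\min\{c,c'\}\le c\wedge c'\le\min\{c,c'\}. \tag{2.2}$$

A finite family $\{Q_i\}\subset\Gamma(X)$ is *realizable* if the processes trace every curve made of finitely many pieces of trajectories of the flows $S_{Q_i}$. Multiplying the $Q_i$ by positive constants does not affect this property. A matrix $(c_{il})$ with positive entries is *attainable* if the family $Q_i=\sum_lc_{il}\varphi_l$ is realizable for every $X$ and all admissible $\varphi_l$ on $X$.

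**Lemma 2.2.** *Let $(c_{il})$ be attainable.*

(a) *If the $\varphi_l$ are admissible on $X\times Y$ and the minima $Q_i(\xi)=\min_y\sum_lc_{il}\varphi_l(\xi,y)$ are attained, then $\{Q_i\}$ is realizable.*

(b) *The matrix remains attainable if we delete rows or columns, append a nonzero nonnegative combination of rows or of columns, or append the entrywise $\wedge$ of two columns.*

*Proof.* (a) The family $Q_{i,\eta}(\xi,y)=\sum_lc_{il}\varphi_l(\xi,y/\eta)$ is realizable. It satisfies $Q_{i,\eta}(\xi,y)\ge Q_i(\xi)$, with equality at $(\xi,\eta y)$ when $y$ is a minimizer. By Lemma 1.3(b), its trajectories converge to those of $Q_i$. Nonexpansiveness extends this to finite concatenations.

(b) Deletion is immediate, and combinations of rows are covered by Lemma 1.3(a). If a new column is a combination with coefficients $t_l$ and carries the function $\varphi$, replace each $\varphi_l$ by $\varphi_l+t_l\varphi$. If it is the $\wedge$ of columns 1 and 2, replace $\varphi_1$ and $\varphi_2$ by

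$$\varphi_1(\xi)+\varphi(\xi-y),\qquad\varphi_2(\xi)+\varphi(y),$$

and use (a) and (2.2). □

The order of these operations matters: an entry is determined by whichever of its row and its column was appended later. The next lemma exploits this.

**Lemma 2.3.** *Suppose that some $3\times3$ matrix with unit diagonal and off-diagonal entries at most $\sigma\le1/8$ is attainable. Then, for every $r$, the matrix with rows $i=1,\dots,r$ and columns*

$$U_l(i)=\mathbf 1_{\{i<l\}}+16\sigma,\qquad W_l(i)=\mathbf 1_{\{i>l\}}+16\sigma\qquad(1\le l\le r)$$

*is attainable.*

*Proof.* Call the rows $a,b,c$ and the columns $A,B,C$. For $l=1,\dots,r$ in turn, append the column $\tilde U_l=A\wedge C$ and then the row $p_l=a+c$. Next, for $l=r,\dots,1$ in turn, append the column $\tilde W_l=B\wedge C$ and then the row $q_l=b+c$. We obtain

$$\begin{aligned}
\tilde U_l(p_i)&=u:=(A(a)+A(c))\wedge(C(a)+C(c))\ge\tfrac12&&(i<l),\\
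\tilde U_l(p_i)&=u':=A(a)\wedge C(a)+A(c)\wedge C(c)\le2\sigma&&(i\ge l),\\
\tilde U_l(q_i)&=u'':=A(b)\wedge C(b)+A(c)\wedge C(c)\le2\sigma&&(\text{all }i).
\end{aligned}$$

Likewise, $\tilde W_l(q_i)$ takes one value, at least $\frac12$, for $i>l$, and one value, at most $2\sigma$, for $i\le l$. Also $\tilde W_l(p_i)=B(p_i)\wedge C(p_i)$ is independent of $i$ and at most $2\sigma$.

Append the rows $p_i+q_i$ and delete all other rows. The column $C$ is now a positive constant, and

$$\tilde U_l(i)=(u-u')\mathbf 1_{\{i<l\}}+u'+u'',\qquad u-u'\ge\tfrac14,\quad u'+u''\le4\sigma.$$

Dividing by $u-u'$ and adding a nonnegative multiple of $C$ gives $U_l$. The same argument gives $W_l$. □

**Lemma 2.4.** *A $3\times3$ matrix with unit diagonal and off-diagonal entries at most $\sigma$ is attainable in each of the following cases:*

(a) *setting* (S)*, $K=3$, $j\le1/4$ and $\sigma=2j$;*

(b) *setting* (S)*, $K=2$, $j\le1/2$ and $\sigma=c_1j^{2/3}$, where $c_1$ is an absolute constant;*

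(c) *setting* (Q)*, $j\le1/3$ and $\sigma=8j$.*

*Proof.* In setting (S), take $f_m=h\varphi_m$ and let $h\to0$. Lemma 1.3(a) shows that every matrix whose rows are permitted weight vectors is attainable. The permutations of $(1-2j,j,j)$ give (a) after scaling.

For (b), start from the rows $a=(1-j,j)$ and $b=(j,1-j)$, with columns $A,B$. Put $\theta=j^{-1/3}$. Append rows (lower case) and columns (upper case) in the following order, reading each line from left to right:

$$\begin{aligned}
p&=\theta^{-2}a+\theta^{-1}b,&D&=\theta^2A\wedge\theta B,\\
q&=a+\theta^{-2}b,&E&=A\wedge\theta^2B,\\
p'&=p+\theta^{-1}a,&D'&=D\wedge\theta A,\\
q'&=q+b,&E'&=E\wedge B,\\
g&=p'+\theta a,&g'&=p'+\theta b.
\end{aligned}$$

Every entry is within absolute factors of a power of $\theta$. Addition takes the larger exponent, and $\wedge$ takes the smaller. The exponents are

$$\begin{array}{c|rrrrrr}
&A&B&D&E&D'&E'\\\hline
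a&0&-3&-2&-1&-2&-3\\
b&-3&0&-1&-3&-2&-3\\
p&-2&-1&0&-2&-1&-2\\
q&0&-2&-2&0&-2&-2\\
p'&-1&-1&0&-2&0&-2\\
q'&0&0&-1&0&-2&0\\
g&1&-1&0&0&0&-2\\
g'&-1&1&0&-2&0&-2
\end{array}$$

Finally append $G=D'\wedge\theta^{-1}A$ and $G'=D'\wedge\theta^{-1}B$. On the rows $q',g,g'$, the columns $E',G,G'$ have exponent $0$ on the diagonal and $-2$ elsewhere. Scaling these columns proves (b).

For (c), write $\varphi_m(\xi)=\frac12\|B_m\xi\|^2$, where the linear maps $B_1,B_2,B_3:X\to Y=X^3$ have mutually orthogonal ranges. Let $V_m\subset X\times Y$ be the graph of $\eta B_m$. For a weight vector $\gamma$, put

$$M=\sum\gamma_m(I-P_{V_m}),\qquad Q_\eta(x)=\frac{\langle Mx,x\rangle}{2\eta^2}.$$

We have

$$\frac{\|y-\eta B_m\xi\|^2}{1+\eta^2\|B_m\|^2}\le d((\xi,y),V_m)^2\le\|y-\eta B_m\xi\|^2.$$

Hence Lemma 1.3(b) applies with

$$Q(\xi)=\min_y\tfrac12\sum\gamma_m\|y-B_m\xi\|^2=\sum\gamma_m(1-\gamma_m)\varphi_m(\xi).$$

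The process with weights $\gamma$ iterates $I-(1-\alpha)M$. For $\lambda\in[0,1]$,

$$0\le e^{-n\lambda}-(1-\lambda)^n\le\tfrac12n\lambda^2e^{-(n-1)\lambda}\le\lambda.$$

By the spectral theorem, the $n$th iterate of $\xi\in X$ is within $\|M\xi\|=O(\eta)$ of $S_{Q_\eta}(n(1-\alpha)\eta^2)\xi$. Thus every matrix with rows $(\gamma_m(1-\gamma_m))_m$, for permitted vectors $\gamma$, is attainable.

Take the permutations of $(j,\frac{1-j}2,\frac{1-j}2)$. After scaling, we get the matrix with $e=4j/(1+j)$ on the diagonal and $1$ elsewhere. Replace each column by twice the $\wedge$ of the other two original columns. The diagonal becomes $1$, and the other entries become $2e/(1+e)\le8j$. □

*Proof of Theorem 2.1.* Put $c_0=32c_1$ and $\sigma=\delta/32$. Condition (2.1) forces $\delta<1$, so Lemmas 2.3 and 2.4 apply.

By compactness, every sufficiently fine inscribed polygon which includes the corners of $\xi$ satisfies (2.1). It therefore suffices to trace such a polygon, with vertices $z_0,\dots,z_r$. Put

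$$u_i=\frac{z_{i-1}-z_i}{\nu_*(z_{i-1}-z_i)},\qquad \psi_i(x)=\max\{\langle u_i,x\rangle,\delta\nu(x)\}.$$

By (2.1), $\psi_i$ has gradient $u_i$ along the $i$th edge, so that edge is a trajectory of $S_{\psi_i}$. The functions $\psi_i$ are sublinear and satisfy $\delta\nu\le\psi_i\le\nu$. In particular $\psi_l\ge\delta\psi_i$ for all $i,l$.

The columns $U_l+W_l$ form an attainable matrix with entries $\mathbf 1_{\{i\ne l\}}+\delta$. If $y_1+\dots+y_r=x$, then

$$\sum_l\big(\mathbf 1_{\{i\ne l\}}+\delta\big)\psi_l(y_l)\ge\delta\sum_l\psi_i(y_l)\ge\delta\psi_i(x),$$

with equality when $y_i=x$ and the other $y_l$ vanish. By Lemma 2.2(a), the family $\{\psi_i\}$ is realizable. □

We now give an upper bound which holds for any number of functions and allows all the parameters to vary.

**Theorem 2.5.** *Let $\{x_n\}$ satisfy (1.1) with $\alpha_n\in[0,1)$ and positive weights and step sizes. Put $\lambda_{n,m}=(1-\alpha_n)\gamma_{n,m}$, and assume that*

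$$\Lambda=\sup_{n,k,m}\frac{\lambda_{n,m}}{\lambda_{k,m}}\max\Big\{1,\frac{r_{n,m}}{r_{k,m}}\Big\}<\infty.$$

*Then the number of $\varepsilon$-jumps in any direction is at most $361\,L\,d(x_0,\mathcal F)^2/\varepsilon^2$, where $L=\Lambda$. If all the $f_m$ are indicator functions, one may take $L=2\sqrt\Lambda$.*

*Proof.* Put $d=d(x_0,\mathcal F)$ and $g_n^2=\sum_m\lambda_{n,m}e_{r_{n,m}f_m}(x_n)$. Lemma 1.2(a) and convexity give

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-g_n^2\qquad(p\in\mathcal F). \tag{2.3}$$

Thus $\sum g_n^2\le d^2$, and the orbit has diameter at most $2d$. Since $e_{rf}\le\max\{1,r/r'\}e_{r'f}$, Lemma 1.2(b) yields

$$\|x_{n+1}-x_k\|^2-\|x_n-x_k\|^2\le\Lambda g_k^2.$$

For indicator functions, Lemma 1.2(c) and the Cauchy–Schwarz inequality give the bound $2\sqrt\Lambda\,g_ng_k$ instead.

Round each positive $g_n$ up to a power $w_n$ of $2$, and take $w_n$ arbitrarily small if $g_n=0$. In both cases Lemma 1.5 applies to every initial segment of the orbit. Since $L\ge1$, the existence of $N$ jumps implies

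$$N\varepsilon\le d\sqrt N\big(3\sqrt{8L}+\sqrt{8+96L}\big)\le19\,d\sqrt{LN}.\qquad\square$$

## 3 Applications

In this section $0<j\le1/(2K)$, $0<\varepsilon\le1/100$ and $\rho=10\varepsilon$. The letter $c$ denotes positive absolute constants. Points of $\mathbb R^2$ are written $(t,s)$. All examples start at $(1,0)$, and their jumps are those of the coordinate $s$.

To pass from three functions to $K>3$, we add copies of the function $0=I_H$, each with weight $j$. The original functions retain total weight at least $\frac12$, and the added ones only change the effective value of $\alpha$. Our constructions work for every $\alpha$, so it suffices to use three functions with $2j$ in place of $j$.

We begin with the feasibility problem for two sets, where the bound needs no restriction on the weights.

**Theorem 3.1.** *Let $K=2$ and $f_m=I_{C_m}$. For arbitrary $\alpha_n,\gamma_{n,m}\in[0,1]$, the process (1.1) makes at most $32\,d(x_0,\mathcal F)^2/\varepsilon^2$ $\varepsilon$-jumps in any direction. On the other hand, $\mathcal N_K^P(j,\varepsilon)\ge c\varepsilon^{-2}$ for every $K\ge2$.*

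*Proof.* Put $d=d(x_0,\mathcal F)$, $a_n=d(x_n,C_1)$ and $b_n=d(x_n,C_2)$. Write $\lambda_n=(1-\alpha_n)\gamma_{n,1}$, $\mu_n=(1-\alpha_n)\gamma_{n,2}$ and $h_n=\lambda_na_n-\mu_nb_n$. Convexity of the distance functions gives

$$a_{n+1}\le a_n-h_n,\qquad b_{n+1}\le b_n+h_n.$$

Hence $a_n+b_n$ is nonincreasing. With $g_n^2=\lambda_na_n^2+\mu_nb_n^2$, we also get

$$a_{n+1}b_{n+1}\le a_nb_n+g_n^2-(\lambda_n+\mu_n)a_nb_n.$$

As in (2.3), $\sum g_n^2\le d^2$, and therefore $\sum(\lambda_n+\mu_n)a_nb_n\le2d^2$. For $k>n$, Lemma 1.2(c) gives

$$\|x_{n+1}-x_k\|^2-\|x_n-x_k\|^2\le2(\lambda_na_n+\mu_nb_n)(a_n+b_n)=2g_n^2+2(\lambda_n+\mu_n)a_nb_n.$$

The right sides sum to at most $6d^2$. Lemma 1.4, applied to the points $x_{n_i}$ with $D=2d$, gives $N\varepsilon\le d\sqrt{32N}$.

For the lower bound, take the lines through $0$ with polar angles $\pm\rho$, and the weights $(\frac34,\frac14)$ or $(\frac14,\frac34)$. The two iteration matrices $R_\pm$ are symmetric. Their leading eigenvectors have polar angles $\pm\phi$, where $\tan2\phi=\frac12\tan2\rho$, so $\rho/2\le\phi\le\rho$. Their eigenvalues are

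$$1-\tfrac12(1-\alpha)\Big(1\pm\sqrt{1-\tfrac34\sin^22\rho}\Big).$$

For $k=\lceil4/(1-\alpha)\rceil$, one eigenvalue of $R_\pm^k$ is at least $1-8\rho^2$, and the other lies in $[0,e^{-3}]$. So if $x$ has polar angle in $[-\phi,\phi]$, then $R_\pm^kx$ has polar angle in $\pm[\phi/2,\phi]$ and norm at least $(1-10\rho^2)\|x\|$.

Alternate $R_+^k$ and $R_-^k$. During the first $\lfloor1/(20\rho^2)\rfloor$ blocks the norm is at least $\frac12$, and each block changes $s$ by at least $\frac12\sin(\rho/4)>\varepsilon$. For $K>2$, add copies of $I_H$ with weight $j$. This is permitted because $\frac14(1-(K-2)j)\ge j$. □

Next we turn to common minimizers.

**Theorem 3.2.** *We have*

$$\frac c{j\varepsilon^2}\le\mathcal N_K(j,\varepsilon)\le\frac{361}{j\varepsilon^2}\quad(K\ge3),\qquad\frac c{j^{2/3}\varepsilon^2}\le\mathcal N_2(j,\varepsilon)\le\frac{361}{j\varepsilon^2}.$$

*Proof.* A $j$-process has $\Lambda\le1/j$, so Theorem 2.5 gives the upper bounds. Put $\delta=128j$ if $K\ge3$, and $\delta=c_0j^{2/3}$ if $K=2$. When $\delta>\frac14$, the lower bounds follow from Theorem 3.1.

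Otherwise take $\nu(t,s)=\rho|t|+|s|$, so that $\nu_*(t,s)=\max\{|t|/\rho,|s|\}$. Let $\phi(\tau)$ start at $0$ and sweep back and forth between $0$ and $\rho/4$ at unit speed. The curve

$$\xi(\tau)=e^{-3\delta\rho\tau}(\cos\phi(\tau),\sin\phi(\tau))$$

satisfies

$$-\langle\xi',\xi\rangle=3\delta\rho\|\xi\|^2,\qquad\nu(\xi)\le\tfrac54\rho\|\xi\|,\qquad\nu_*(\xi')\le2\|\xi\|.$$

Thus (2.1) holds. During the first $\lfloor1/(2\delta\rho^2)\rfloor$ sweeps we have $\|\xi\|\ge\frac12$, so each sweep changes $s$ by at least $\frac12\sin(\rho/4)>\varepsilon$. Now apply Theorem 2.1. □

Finally, for three or more sets the dependence on $j$ appears already with linear subspaces.

**Theorem 3.3.** *For $K\ge3$,*

$$\frac c{\sqrt j\,\varepsilon^2}\le\mathcal N_K^P(j,\varepsilon)\le\frac{722}{\sqrt j\,\varepsilon^2}.$$

*The lower bound holds for linear subspaces of finite-dimensional spaces.*

*Proof.* The upper bound follows from Theorem 2.5. By Theorem 3.1, we may assume $32\sqrt j\le1/12$. Apply Lemmas 2.3 and 2.4(c) with $2j$ in place of $j$, so that $\sigma=16j$. Put

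$$\kappa=\frac1{1+32\sigma},\qquad\omega=\sqrt{1-\kappa^2}\le32\sqrt j.$$

For each row $i$, minimize

$$\frac\kappa{2(r-1)}\sum_{l=2}^r\Big[W_{l-1}(i)(y_l-\rho t)^2+U_l(i)(y_l+\rho t)^2\Big]$$

over all $y_2,\dots,y_r$ with mean $s$. The two coefficients in a bracket have sum $1/\kappa$ and difference $\pm1$, with the plus sign when $l\le i$. So $\kappa$ times the bracket equals $(y_l\mp\kappa\rho t)^2+\omega^2\rho^2t^2$. The minimum is therefore

$$Q_\mu(t,s)=\tfrac12\big[(s-\mu\rho t)^2+\omega^2\rho^2t^2\big],\qquad\mu=\kappa\Big(\frac{2(i-1)}{r-1}-1\Big).$$

By Lemma 2.2(a), these functions form a realizable family. Choose $r$ so that the grid of values of $\mu$ has mesh at most $\omega$. Its range $[-\kappa,\kappa]$ contains $[-\frac12,\frac12]$.

We steer $s$ back and forth between $0$ and $\rho/8$ as long as $t\ge\frac12$. Put $z=s/(\rho t)-\mu$. Along the flow of $Q_\mu$,

$$s'=-\rho tz,\qquad-(t^2+s^2)'=2\rho^2t^2(z^2+\omega^2).$$

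Since $0\le s/(\rho t)\le\frac14$ and $3\omega\le\frac14$, we can choose $\mu$ so that $2\omega\le|z|\le3\omega$ and $s'$ has the desired sign. Keep this value until $|z|$ reaches $\omega$ or $4\omega$, or until the sweep ends, and then choose again. Each sweep needs only finitely many choices, because $|s'|\ge\rho\omega/2$ and $z$ has bounded derivative between choices.

At all times $t\le1$ and

$$-(t^2+s^2)'\le4\rho^2t^2z^2\le16\rho\omega|s'|.$$

Hence one sweep lowers $t^2+s^2$ by at most $2\omega\rho^2$. During the first $\lfloor1/(4\omega\rho^2)\rfloor$ sweeps we have $t^2+s^2\ge\frac12$, and so $t>\frac12$. Each sweep changes $s$ by $\rho/8>\varepsilon$. Tracing this curve proves the lower bound. □

**Remark 3.1.** The proof of Theorem 3.2 shows that the order of $\delta=64j$ in Theorem 2.1 is optimal as $j\to0$. A tracing theorem with $\delta=o(j)$ would contradict Theorem 2.5.

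**Remark 3.2.** We have not determined the exact order of $\mathcal N_2$. The exponent $2/3$ in Lemma 2.4(b) is, however, the best that the operations of Lemma 2.2(b) can give. For any three rows and three columns, with repetitions allowed, the initial $2\times2$ matrix satisfies

$$c_{i_2l_1}c_{i_3l_2}c_{i_1l_3}\ge j^2\,c_{i_1l_1}c_{i_2l_2}c_{i_3l_3},$$

because two of the rows coincide. Nonnegative combinations preserve this inequality by multilinearity. For a minimum of two columns, use the column which attains the minimum in the entry on the left. Hence $\sigma^3\ge j^2$.

**Remark 3.3.** No uniform jump bound holds for the general monotone operators of [1, Theorem 2.1], even with constant weights. Take $S=I$, $A=B=0$ and $M=W=\mathrm i\vartheta$ on $\mathbb C=\mathbb R^2$. The iteration is then multiplication by $\alpha+(1-\alpha)/(1+\mathrm i\vartheta)$. This number has argument of order $\vartheta$ and modulus $1-O(\vartheta^2)$, so the number of jumps is unbounded as $\vartheta\to0$.
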